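# Prediction shift: a short proof by counting leaf weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Prokhorenkova et al. motivated the ordered boosting of CatBoost by a theorem on two boosting steps with decision stumps. Up to exponentially small terms, the model is unbiased if the steps use independent datasets of size $n$, and has a bias proportional to $1/(n-1)$ if they share one dataset. We give a short, self-contained proof of both statements that uses no binomial sums or asymptotic expansions. It rests on one count: when a stump predicts on its own $n$ training examples, the total weight they give to one another is $n-2$. The argument also shows that both formulas are exact conditionally on no leaf being empty.

## 1 Introduction

Gradient boosting [6] fits each new tree to the residuals of the current model. These residuals are normally computed on the examples that produced the model, so they behave differently from residuals on new examples. Prokhorenkova, Gusev, Vorobev, Dorogush and Gulin [11] named this effect *prediction shift*. Their main theorem determines the resulting bias for a regression task with two binary features.

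In this paper, we reprove that theorem in full. The original proof works with the random sizes of the leaves, which enter the prediction through a product of two denominators. We avoid computing with either of them. Conditioning on the second feature makes one denominator a constant. The other occurs only inside weights whose sum is known and whose means are equal by symmetry. We fix the setting in Section 2, state the theorem and compare the arguments in Section 3, and give the complete proof in Appendix A.

## 2 Background

We work in the setting of [11, Section 4.1]. The features $x^1,x^2$ are independent Bernoulli$(1/2)$ variables, and the target is
$$y=f^*(\mathbf x)=c_1x^1+c_2x^2$$
for arbitrary real $c_1,c_2$. Boosting starts from zero and makes two steps with quadratic loss and step size $1$. As in [11], the first stump splits on $x^1$ and the second on $x^2$.

The stumps are fitted on datasets $\mathcal D_1$ and $\mathcal D_2$, each consisting of $n\ge2$ i.i.d. examples. Write $(u_k,v_k)$ and $(u'_k,v'_k)$ for their $k$-th feature vectors, and $u,v,u',v'\in\{0,1\}^n$ for the feature columns. Least squares assigns an average to each leaf, so for $s,t\in\{0,1\}$:

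- $h^1(s,t)$ is the average of $f^*(u_k,v_k)$ over all $k$ with $u_k=s$;
- $r=f^*-h^1$ is the *residual*;
- $h^2(s,t)$ is the average of $r(u'_k,v'_k)$ over all $k$ with $v'_k=t$.

The trained model is $F^2=h^1+h^2$. An empty leaf gets the value $0$. Any other value bounded independently of $n$ would change only the constant in the error terms below.

## 3 Prediction shift

### 3.1 Related work on prediction shift

The only earlier proof of the theorem that we know is in [11, Appendix A]. It expresses $h^2$ through the counts $\xi_{st}$ of examples equal to $(s,t)$ and then needs the expectation of
$$\frac{\xi_{00}\,\xi_{01}}{(\xi_{00}+\xi_{01})(\xi_{01}+\xi_{11})}.$$
This takes three lemmas. One factors the expectation into two negative moments of conditioned binomial variables, and the other two evaluate those moments by binomial summation. Our count replaces all three.

The ideas we use are classical. Bühlmann and Yu [1] studied quadratic-loss boosting as a linear smoother. The leaf weights below form the structure matrix of Zhou and Hooker [12], who also consider its expectation; see [2, 7] for related representations. The fact that their diagonal sums to the number of leaves is an instance of the trace identity for the hat matrix [9].

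Finding a mean from symmetry and a fixed total is standard in permutation statistics. The closest result is Pitman's [10]: a squared sample correlation $R^2$ has mean $1/(n-1)$ under random permutation. It is also known that regressing residuals on a second variable shrinks its coefficient by the factor $1-R^2$ [4, 8]. Together, these facts explain why $1/(n-1)$ should appear here. Our proof invokes none of these results and needs no correlations or variances.

### 3.2 Analysis of prediction shift

Let $A$ be the event that no leaf of either stump is empty, and write $\mathbb E_A$ for expectation conditional on $A$.

**Theorem 1** ([11, Theorem 1]). *Let $\mathbf x\in\{0,1\}^2$.*

1. *If $\mathcal D_1$ and $\mathcal D_2$ are independent, then $\mathbb E F^2(\mathbf x)=f^*(\mathbf x)+O(2^{-n})$.*
2. *If $\mathcal D_1=\mathcal D_2$, then $\mathbb E F^2(\mathbf x)=f^*(\mathbf x)-\dfrac{c_2}{n-1}\left(x^2-\dfrac12\right)+O(2^{-n})$.*

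We prove slightly more: with $\mathbb E_A$ in place of $\mathbb E$, both equalities hold with no error term for every $n\ge2$.

*Sketch of the proof.* The residual of a training example is a weighted sum of differences between its target and the targets in its leaf. The weight the example gives to itself is wasted, because that difference is zero. Each of the two leaves wastes one unit of weight, which leaves $n-2$ units for the $n(n-1)$ ordered pairs of distinct examples. Thus a training example gives every other example mean weight $\frac{n-2}{n(n-1)}$, whereas a new example gives it mean weight $\frac1n$. The ratio is $1-\frac1{n-1}$, and the mean of the second stump shrinks by this factor. Appendix A contains the full proof. $\square$

## 4 Conclusion

The bias formula behind ordered boosting follows from symmetry and one count of leaf weights. The proof also shows where each term comes from: the bias is caused by the weight that examples give to themselves, and the exponentially small error only by empty leaves. The same count applies to a first tree with any number of leaves (Appendix B).

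## Appendix A. Proof of Theorem 1

The event $A$ says that neither $u$ nor $v'$ is constant, so $\mathrm P(A^c)\le4\cdot2^{-n}$. With $C=|c_1|+|c_2|$, we always have $|h^1|\le C$ and $|h^2|\le2C$. Hence $|\mathbb EF^2-\mathbb E_AF^2|\le 6C\,\mathrm P(A^c)=O(2^{-n})$. Since $F^2-f^*=h^2-r$, it remains to compute $\mathbb E_Ah^2-\mathbb E_Ar$.

The feature columns (two for a shared dataset, four otherwise) are independent and uniform on $\{0,1\}^n$. Conditioning on $A$ only deletes the two constant vectors from the ranges of $u$ and $v'$. So the columns stay independent, and the law of each is invariant under permuting coordinates and under flipping all bits. In particular, $\mathbb E_Av_l=\frac12$ for every $l$.

The weight of example $l$ in the leaf $\{x^1=s\}$ is
$$w_l(s)=\frac{\mathbf 1_{\{u_l=s\}}}{\#\{j:u_j=s\}}.$$
These weights depend only on $u$ and satisfy $\sum_lw_l(s)=1$. Since $h^1(s,t)=c_1s+c_2\sum_lw_l(s)v_l$, we have
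$$r(s,t)=c_2\sum_{l=1}^nw_l(s)\,(t-v_l).\tag{1}$$
For fixed $(s,t)$, the independence of $u$ and $v$ now gives
$$\mathbb E_A\,r(s,t)=c_2\left(t-\tfrac12\right).\tag{2}$$

### A.1 Proof for a shared dataset

The $n^2$ weights $w_l(u_k)$ sum to $n$. Those with $l=k$ sum to $2$, because each of the two leaves contributes $m\cdot\frac1m$, where $m$ is its size. The remaining $n(n-1)$ weights have equal means by the permutation invariance of $u$. Therefore
$$\mathbb E_A\,w_l(u_k)=\frac{n-2}{n(n-1)}\qquad(l\ne k).\tag{3}$$

Apply (1) at $(u_k,v_k)$, where the term $l=k$ vanishes whatever its weight. Since $u$ is independent of $v$, (3) gives
$$\mathbb E_A\bigl(r(u_k,v_k)\mid v\bigr)=c_2\,\frac{n-2}{n(n-1)}\sum_{l=1}^n(v_k-v_l)=c_2\,\frac{n-2}{n-1}\,(v_k-\bar v),$$
where $\bar v=\frac1n\sum_lv_l$. Given $v$, the set $\{k:v_k=t\}$ is fixed. Averaging over this set and then over $v$, we obtain
$$\mathbb E_A\,h^2(s,t)=c_2\,\frac{n-2}{n-1}\left(t-\tfrac12\right).$$
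Subtracting (2) leaves $-\frac{c_2}{n-1}\left(t-\frac12\right)$, which proves part 2.

### A.2 Proof for independent datasets

The function $r$ depends only on $\mathcal D_1$, so (2) still holds when we also condition on $\mathcal D_2$. Then $h^2(s,t)$ is an average of residuals at fixed points $(u'_k,t)$, each with mean $c_2\left(t-\frac12\right)$. Hence $\mathbb E_Ah^2(s,t)=\mathbb E_Ar(s,t)$, which proves part 1. $\square$

## Appendix B. A first tree with more leaves

This extension is not needed for Theorem 1. Let $x^1$ take $J\ge2$ values with arbitrary positive probabilities, independently of $x^2\sim\mathrm{Bernoulli}(1/2)$. Let $f^*(\mathbf x)=g(x^1)+c_2x^2$ for any function $g$. Give $h^1$ one leaf for each value of $x^1$, and train both trees on one dataset of size $n\ge J$.

Conditionally on $A$, the column $u$ is still permutation invariant and independent of $v$, so (1) and (2) are unchanged. The weights with $l=k$ now sum to $J$, so $n-J$ replaces $n-2$ throughout Section A.1. This gives
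$$\mathbb E_AF^2(\mathbf x)=f^*(\mathbf x)-\frac{J-1}{n-1}\,c_2\left(x^2-\tfrac12\right).$$
The bias of the Gini splitting criterion is likewise known to grow with the number of categories [3, 5].
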